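# Exponential and Noncomputable Lower Bounds for Certifiably Robust Neural ODEs without Augmentation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A barrier certificate for a time-invariant neural ODE guarantees that perturbed inputs stay correctly classified as the integration continues. We study the worst-case cost of this guarantee, measured as Lipschitz constant times horizon. We consider two classes and $\ell_\infty$ attacks, require every data point to be protected, and assume that the state dimension is at most the input dimension $d$. We construct datasets of exponential size that can be robustly classified at cost $O(d)$, but on which keeping the predictions for a further 1% of the horizon costs $2^{\Omega(d)}$. This holds for every vector field, affine input layer, and norm on the state. Conversely, with the identity input layer and a small slack in the radius, an exponential overhead always suffices to turn robustness into a certificate. Finally, for every $d\ge4$, the existence of a certified model is undecidable, and with the identity input layer its cost has no computable bound.**

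## I. INTRODUCTION

A neural ordinary differential equation (NODE) classifies an input by moving it along a learned vector field and applying a linear rule to the final state [2]. Several defenses against adversarial attacks ask that the prediction settle, so that further integration leaves it unchanged [3, 4]. Yang, Jia, Zhang and Jin [1] pursue this goal with a barrier function, whose purpose is to keep every perturbed input in the correct decision region after some finite time. They do not bound that time, and they leave open whether such certificates are necessary.

This study asks how cheaply their guarantee can be achieved. The known limitations of NODEs are mainly of two kinds:

1) *Topological obstructions* show that a flow cannot separate nested or linked classes [5, 6];
2) *Obstructions from time invariance* show that a single vector field cannot route arbitrary sets to prescribed targets [7, 8], although it can interpolate finite point sets at an explicitly bounded cost [8].

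These results do not compare certified with uncertified robustness, and they give no lower bound on the cost of robustness when it is achievable.

Our key observation is that a lasting prediction turns the data into obstacles. A flow that only has to be correct at time $T$ may carry an input through the place where an input of the other class started. By time invariance, the first input then retraces the path of the second, and acquires its label after a delay. A model with lasting predictions can therefore make such crossings only slowly. We arrange the classes as nested tubes that have exponential length but can be straightened in $O(d)$ moves. An uncertified model straightens the tubes, whereas a certified one must carry some input along a tube to its end. Our contributions, for binary classification without state augmentation, are:

- A gap of $O(d)$ versus $2^{\Omega(d)}$ between the costs of robust and of lasting predictions, whatever the form of the certificate (Theorem 2);
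- A converse for the identity input layer, showing that a certified model exists whenever a robust one does, and that the overhead is at most exponential (Theorem 1);
- Undecidability of the existence of a certified model for $d\ge4$, and a cost that exceeds every computable bound for the identity input layer (Theorem 3).

**Contextualization of contributions.** Converse barrier theorems such as [9] fix the dynamics and seek a barrier. We keep the linear barrier of [1] and redesign the dynamics by conjugating a simple flow, a classical device also used in [8]. The semigroup identity underlies the routing obstruction of [8] as well as our lower bound. Our tubes use iterated folds, as in depth separations [11] and Nesterov's Chebyshev–Rosenbrock functions [12], and Lemma 2 is a variant of Fáry's length–curvature inequality [13].

Unbounded-time reachability for a *given* NODE is undecidable [10]. Theorem 3 instead concerns whether *any* robust NODE exists for given data. Deriving noncomputable geometric complexity from group theory is an idea of Nabutovsky [14]; see also [15, 16]. The fact that a linear readout forces unlinking appears in [6].

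Sec. II fixes the model. Sec. III gives the converse theorem and the hard dataset, Sec. IV states the lower bounds, and Sec. V concludes. Proofs are in the Appendix.

**Notations.** We write $\|\cdot\|$ for the $\ell_\infty$ norm and its operator norm, $\mathbb B(r)=[-r,r]^d$, $S^r=S+\mathbb B(r)$, and $[a]_+=\max(0,a)$. The standard basis is $e_1,\dots,e_d$. The letter $C$ denotes absolute constants.

## II. PRELIMINARIES

### A. Neural ODEs and their cost

A NODE with horizon $T>0$ maps an input $x\in\mathbb R^d$ to the solution $z(t,x)$ of

$$\dot z=f(z),\qquad z(0)=\phi(x). \tag{1}$$

It predicts the sign of $h(z(T,x))$, where $h(z)=w^\top z+b$. The input layer $\phi:\mathbb R^d\to\mathbb R^{d'}$ is affine, with $d'\le d$. The field $f$ is $L$-Lipschitz in a norm that the designer may choose.

**Cost.** The *cost* of the NODE is $LT$. It is invariant under rescaling of time, and it counts the steps of a solver with step size $1/L$.

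We call a NODE *plain* if $\phi$ is the identity and the norm is $\ell_\infty$. It is a *ReLU NODE* if $f$ is a ReLU network, equivalently, if $f$ is continuous and piecewise affine with finitely many pieces [17].

### B. Attack model and certificates

A dataset $\mathcal D\subset\mathbb R^d\times\{\pm1\}$ is finite and contains both labels. The perturbed inputs of class $y$ at radius $\rho$ form the set
$$P_y(\rho)=\bigcup_{(x,y)\in\mathcal D}\big(x+\mathbb B(\rho)\big).$$
Put $h_y=yh$. For $b=0$, this is the two-class barrier function of [1, Remark 1].

**Definition 1.** The following conditions are required for both labels $y$ and all $p\in P_y(\rho)$. At radius $\rho$, a NODE is

1) *robust* if $h_y(z(T,p))>0$;
2) *$\tau$-persistent* if it is robust and $h_y(z(t,p))\ge0$ for $T\le t\le(1+\tau)T$;
3) *certified* if it is robust and
$$\dot h_y(z(t,p))\ge-h_y(z(t,p))\qquad\text{for all }t\ge T. \tag{2}$$

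By Grönwall's inequality, a certified NODE is $\tau$-persistent for every $\tau$.

*Remark 1.* Inequality (2) is constraint (7e) of [1] with their choice $\alpha(a)=a$. We impose it on the terminal states and along their forward orbits, so that it yields the all-time conclusion of [1, Corollary 1]. Nothing is imposed before time $T$. Ties at time $T$ count as errors, since otherwise $h=0$ would be robust.

## III. METHODOLOGY

### A. From robustness to a certificate

**Theorem 1** (Converse theorem)**.** *Let $d\ge2$, $\gamma>0$ and $P_{\pm1}(\rho+\gamma)\subset\mathbb B(R)$. Suppose that a plain NODE of cost $B$ is robust at radius $\rho+\gamma$. Its field may also depend piecewise continuously on time. Then there is a time-invariant plain ReLU NODE with $b=0$ that is certified at radius $\rho$ and has cost at most*

$$C\,d\,(R/\gamma)\,e^{17B}. \tag{3}$$

*Moreover, it satisfies $\dot h_y(z(t,p))=0$ for all $t\ge T$ and $p\in P_y(\rho)$.*

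*Remark 2.* By compactness, robustness at radius $\rho$ implies robustness at some larger radius. Hence a dataset admits a robust plain NODE if and only if it admits a certified one at the same radius. In this sense the certificates of [1] are necessary. The last assertion shows that their additional requirement $|\dot h_y|\le\epsilon$ can be met as well.

### B. A dataset of folded tubes

Fix $d\ge4$ and $\tau\in(0,1]$, and set
$$k=\lceil1/\tau\rceil+1,\qquad \omega=\frac1{4d},\qquad \rho=\frac{\omega}{40k}.$$
Let $\langle s\rangle=\min\{1,\,||s|-10|\}$, and define the fold $q(s)=4\langle s\rangle-2\in[-2,2]$. The *straightening map* is

$$\Psi(x)=\big(x_1,\ x_2,\ x_3-q(x_2),\ \dots,\ x_d-q(x_{d-1})\big). \tag{4}$$

It is a 5-Lipschitz, volume-preserving homeomorphism of $\mathbb R^d$.

**Tubes and walls.** For each $c\in\{\pm10\}^d$, define the tube

$$Q_c=\{x:\ |x_2-c_2|\le1,\ \ |\Psi_i(x)-c_i|\le\omega\ \text{ for all } i\ne2\}. \tag{5}$$

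Since $Q_c\subset c+\mathbb B(3)$, every open orthant contains a tube. The function
$$\nu(x)=\omega^{-1}\max_{i\ne2}\langle\Psi_i(x)\rangle$$
is $(5/\omega)$-Lipschitz, and on $Q_c$ it equals $\omega^{-1}\max_{i\ne2}|\Psi_i(x)-c_i|$. For $j=0,\dots,k$, we give the *wall* $\{x\in Q_c:\nu(x)=j/k\}$ the label $(-1)^j$.

**Data.** From each wall, choose a maximal set of points at mutual distance greater than $\rho$. These labeled points form $\mathcal D^0$. Their perturbation sets at radius $\rho$ cover the walls.

Let $v=50(e_2-e_{d-1})$, and let $J$ reverse the order of the coordinates. Keeping the labels, put
$$\mathcal D_{d,\tau}=(\mathcal D^0+v)\ \cup\ J(\mathcal D^0+v).$$
The reversed copy is included to handle input layers that rescale the coordinates.

## IV. THEORETICAL ANALYSIS

### A. Exponential cost of certification

**Main result.** The dataset above is easy to classify robustly at one instant, and exponentially harder to classify robustly over a time interval.

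**Theorem 2.** *Let $d\ge4$ and $\tau\in(0,1]$. The dataset $\mathcal D_{d,\tau}$ has at most $(C/\tau)^d$ points, all in $\mathbb B(63)$, and $\rho\ge\tau/(480d)$. Furthermore:*

*(a) Some plain ReLU NODE with $b=0$, size polynomial in $d/\tau$, and cost at most $C(d+\log(1/\tau))$ is robust at radius $2\rho$.*

*(b) Every NODE (1) that is $\tau$-persistent at radius $\rho$ satisfies*

$$LT\ \ge\ \frac{2^{d/2}}{400\,d}-1. \tag{6}$$

**Corollary 1.** *On $\mathcal D_{d,1}$, the infimum of the costs of NODEs certified at radius $\rho$ is $2^{\Theta(d)}$. The bound (3) cannot be replaced by $\mathrm{poly}(d,R/\gamma)\,e^{o(B)}$.*

Indeed, by (a), Theorem 1 applies with $\gamma=\rho$, $R=64$ and $B=O(d)$. Here $R/\gamma=O(d)$, so both claims follow by comparing (3) with (6).

*Remark 3.* Part (b) does not refer to a barrier. If all perturbed inputs are strictly correct from some time $T'$ on, then $LT'$ obeys (6). This bounds from below the finite time in [1, Corollary 1], and no richer family of barrier or Lyapunov functions can avoid the bound.

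*Remark 4 (Reverse-time attacks).* The attack of [1, Remark 4] runs the flow backward for a time $s$, so that the model in effect reads the state at time $T-s$. Suppose a NODE resists all such shifts with $s\le\sigma T$, applied on top of any perturbation of size $\rho$, where $0<\sigma<1$. Then it is $\sigma$-persistent with horizon $(1-\sigma)T$. On $\mathcal D_{d,\sigma}$, this protection therefore has exponential cost, for any fixed $\sigma$.

### B. No computable bound on the cost

Theorem 1 bounds the cost of certification relative to the cost of robustness. The next result rules out a computable bound in terms of the data alone.

**Theorem 3.** *Fix $d\ge4$ and an integer $M\ge1$. There is a computable sequence of datasets in $\mathbb Z^d\times\{\pm1\}$, each of one of the following types:*

- *Type I: some plain ReLU NODE is certified at radius $M$;*
- *Type II: no NODE (1) is robust at radius $1$.*

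*The sequence has two properties.*

*(a) No algorithm determines the type of every dataset in it.*

*(b) For every computable integer-valued function $F$ of the dataset, it contains a Type I dataset $\mathcal D$ on which every plain NODE that is robust at radius $1$ has cost greater than $F(\mathcal D)$.*

*Remark 5.* Since $M$ is arbitrary, the best certifiable radius cannot be algorithmically approximated within any constant factor. Part (b) contrasts with the explicit bounds for unperturbed points in [8]. It also limits training. If an algorithm always halts with a plain ReLU NODE with rational parameters, the cost of its output has a computable bound. Its output is therefore not robust on some dataset that admits a certified model.

*Remark 6 (Scope).* Both lower bounds concern protecting every point. Under the uniform distribution on $n$ data points, they force a failure probability of at least $1/n$, and we claim no more.

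The restriction $d'\le d$ cannot be relaxed. If the sets $P_{\pm1}(\rho)$ are disjoint, augment the state as in [5]: take $\phi(x)=(x,0)$, freeze $x$, and set
$$\dot z_{d+1}=\operatorname{dist}(x,P_{-1}(\rho))-\operatorname{dist}(x,P_{1}(\rho)).$$
With $h=z_{d+1}$ and $T=1$, this model is certified at cost 2. Our bounds likewise do not cover nonlinear feature extractors, or fields that receive the input as a separate argument [18].

## V. CONCLUSIONS

For plain NODEs and two classes, requiring a barrier certificate excludes no robustly classifiable dataset. It can, however, raise the cost exponentially, and this order of overhead is the worst possible. From dimension four on, the existence of a certified model is undecidable. One additional state coordinate removes both lower bounds. It remains to find the best constant in the exponent of (3), and the cost when a constant fraction of the data may be left unprotected.

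## APPENDIX

### A. Proof of Theorem 1

Rescale time so that $T=1$ and the given field $f(t,z)$ is $B$-Lipschitz in $z$.

**Removing the bias.** Both labels occur, so by continuity some $x_0\in\mathbb B(R)$ satisfies $h(z(1,x_0))=0$. Let $\zeta(t)=z(t,x_0)$ and $\tilde z=z-\zeta(t)+(1-t)x_0$. Then $\tilde z(0)=z(0)$ and $h(z(1))=w^\top\tilde z(1)$. The new variable follows the field
$$F(t,\tilde z)=f\big(t,\tilde z+\zeta(t)-(1-t)x_0\big)-f(t,\zeta(t))-x_0.$$
This field is $B$-Lipschitz, and $\|F(t,0)\|\le(B+1)R$. Let $\Phi$ be its time-one map. By Grönwall's inequality, $\Phi^{-1}$ is $e^B$-Lipschitz, and trajectories starting in $\mathbb B(R)$ satisfy
$$\|\tilde z(t)\|\le2Re^B+R\le S:=3Re^B.$$

**Truncating and smoothing.** Let $\chi(z)=\min\{1,[2-\|z\|/S]_+\}$. On $\mathbb B(2S)$ we have $\|F\|\le(2B+1)S$, so $\chi F$ is $K$-Lipschitz with $K=3B+1$. The truncation does not affect trajectories starting in $\mathbb B(R)$.

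Convolve $\chi F$ in space with a smooth product kernel supported in $\mathbb B(\eta)$, where $\eta=\gamma e^{-B-K}$. The result $F_\eta$ vanishes outside $\mathbb B(3S)$ and satisfies
$$\|F_\eta-\chi F\|\le K\eta,\qquad\|DF_\eta\|\le K,\qquad\operatorname{Lip}(DF_\eta)\le CdK/\eta.$$
Its time-one map $H$ is a smooth diffeomorphism, equal to the identity outside $\mathbb B(3S)$. The variational equation gives $\|(DH)^{\pm1}\|\le e^K$ and
$$\operatorname{Lip}(DH)\le\frac{CdK}{\eta}\int_0^1e^{K(1-t)}e^{2Kt}\,dt\le\frac{Cd\,e^{2K}}{\eta}.$$

For $p\in P_y(\rho)$, Grönwall's inequality gives $\|H(p)-\Phi(p)\|\le\eta e^K=\gamma e^{-B}$. Hence $H(p)\in\Phi(p+\mathbb B(\gamma))$, and so $yw^\top H(p)>0$.

**Conjugating a translation.** Since $d\ge2$, there is a vector $u$ with $w^\top u=0$ and $\|u\|=7S$. Define the time-invariant field $f^*(z)=DH(z)^{-1}u$. It equals $u$ outside $\mathbb B(3S)$, and
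$$\operatorname{Lip}(f^*)\le7S\,e^{2K}\operatorname{Lip}(DH)\le Cd(R/\gamma)e^{17B}.$$
Its trajectories satisfy $H(z(t,p))=H(p)+tu$. For $p\in P_y(\rho)$ we have $H(p)\in\mathbb B(3S)$, so $H(p)+u$ lies outside $\mathbb B(3S)$. Thus $z(1,p)=H(p)+u$.

**Passing to a ReLU field.** Interpolate $f^*$ linearly on the standard triangulation of a fine cubic grid. As the mesh tends to zero, the interpolants and their piecewise derivatives converge uniformly to $f^*$ and $Df^*$. For a sufficiently fine mesh, the interpolant therefore has three properties:

- it equals $u$ outside $\mathbb B(3.5S)$, so it has finitely many affine pieces;
- its Lipschitz constant obeys (3);
- its time-one map sends each $p\in P_y(\rho)$ to a point $p'+u$ with $\|p'\|<3.5S$ and $yw^\top p'>0$.

For $t\ge1$, the point $p'+tu$ lies outside $\mathbb B(3.5S)$, so it is the state at time $t$. Along this ray, $yw^\top z$ is constant and positive. ∎

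### B. Proof of Theorem 2(a)

**Size of the dataset.** We have $k\le3/\tau$, which gives the bound on $\rho$. The inclusion in $\mathbb B(63)$ follows from $Q_c\subset\mathbb B(13)$.

Distinct walls of a tube are at least $\omega/(5k)=8\rho$ apart. The cubes of radius $\rho/2$ around the data points of one tube are therefore disjoint. Their images under $\Psi$ lie in a box of volume $3(3\omega)^{d-1}$. Each tube thus contributes at most $(120k)^d/\omega$ points, and there are $2^{d+1}$ tubes.

**Encoding the label.** We first treat $\mathcal D^0$. Let $x$ be within $2\rho$ of a point of wall $j$, and let $y=(-1)^j$. Then $|k\nu(x)-j|\le1/4$, so

$$y\cos(\pi k\nu(x))>0.7. \tag{7}$$

Also $|x_1|\le11$, $|x_2|\le12$, and $|x_i|,|\Psi_i(x)|\le14$ for $i\ge3$.

Let $r(s)=\min\{1,[s]_+\}$ and
$$G(s,\mu)=r(12-|s|)\,\cos\!\big(\pi k\omega^{-1}\max\{\langle s\rangle,\mu\}\big).$$
There is a continuous piecewise affine function $g$ on $\mathbb R\times[0,1]$, vanishing for $|s|\ge13$, such that

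$$\Big|\int_{-\infty}^sg(s',\mu)\,ds'-G(s,\mu)\Big|\le\frac14\qquad\text{for all }s\in\mathbb R,\ \mu\in[0,1]. \tag{8}$$

To obtain it, note that $G$ is $O(kd)$-Lipschitz. Mollifying at scale $1/(Ckd)$ changes it by at most $1/8$ and gives second derivatives of size $O((kd)^2)$. Let $g$ interpolate the $s$-derivative of the mollified function on a triangulated grid of mesh $1/(C(kd)^2)$. For large $C$, this changes the integral by at most $1/8$.

The function $g$ is a linear combination of $O((kd)^4)$ hat functions, and $\operatorname{Lip}(g)=O((kd)^2)$. Set
$$\epsilon=\frac1{1+\operatorname{Lip}(g)},\qquad\ell=\ln(120/\epsilon),\qquad T=10d+15+\ell.$$

**The field.** The readout is $h(z)=z_2+z_{d-1}$. For $\lambda\ge0$, write $\operatorname{sat}(s,\lambda)=\max\{-\lambda,\min\{s,\lambda\}\}$. Define
$$a_i=20+10(d-i),\qquad\mu(z)=\max_{i\ge3}\langle z_i\rangle,$$
$$\lambda(s)=30\big[r(s-10d)-r(s-10d-1-\ell)\big],$$
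and let
$$\begin{aligned}
f_1(z)&=1,\\
f_2(z)&=-\operatorname{sat}\big(h(z),\lambda(z_1)\big)+\epsilon\,g\big(z_1-T,\mu(z)\big),\\
f_i(z)&=r\big(z_1-a_i-q(z_{i-1})\big)-r(z_1-a_i),\qquad3\le i\le d.
\end{aligned}$$
This is a ReLU network of size polynomial in $kd$, with $\operatorname{Lip}(f)\le C$. Since $\epsilon|g|\le13$, we have $\|f\|\le43$. The coordinate $z_1=x_1+t$ acts as a clock, and the motion has three phases.

*Straightening ($z_1\le10d$).* Here $f_2=0$. For $i\ge3$, the coordinate $z_i$ moves only while $|z_1-a_i|\le3$. These windows are disjoint, lie inside $(11,10d)$, and occur in the order $i=d,d-1,\dots,3$. Hence $z_{i-1}$ still equals $x_{i-1}$ while $z_i$ moves. Since
$$\int_{\mathbb R}\big(r(s-a)-r(s)\big)\,ds=-a,$$
the coordinate $z_i$ moves monotonically from $x_i$ to $\Psi_i(x)$, and stays there afterwards. Throughout this phase, $|h|\le26$.

*Erasing ($10d\le z_1\le T-13$).* Here $\dot h=-\operatorname{sat}(h,\lambda(z_1))$. Thus $|h|$ does not increase, and $\dot h=-h$ for a time of at least $\ell$. At the end of the phase, $|h|\le30e^{-\ell}=\epsilon/4$.

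*Writing ($T-13\le z_1\le T+x_1$).* Here $\dot h=\epsilon\,g(z_1-T,\mu(\Psi(x)))$. We have $G(x_1,\mu(\Psi(x)))=\cos(\pi k\nu(x))$, so (7) and (8) give
$$y\,h(z(T,x))\ge\epsilon\,(0.7-0.25-0.25)>0.$$
By (8), $|h|\le2$ throughout this phase.

**Combining the two copies.** In all three phases,
$$|z_2-z_{d-1}|=|h-2z_{d-1}|\le54.$$
After translation by $v$, the trajectories therefore satisfy $z_2-z_{d-1}\ge46$. Applying $\operatorname{sat}$ coordinatewise, put
$$f^+(z)=\operatorname{sat}\big(f(z-v),[z_2-z_{d-1}]_+\big),\qquad\hat f(z)=f^+(z)+Jf^+(Jz).$$
The map $J$ exchanges $z_2$ and $z_{d-1}$. Hence $\hat f(z)=f(z-v)$ along the translated trajectories. Moreover, $\hat f$ commutes with $J$, and $h(z+v)=h(Jz)=h(z)$.

It follows that $\hat f$ is robust on $\mathcal D_{d,\tau}$ at radius $2\rho$. Its Lipschitz constant is at most $C$, and $T\le C(d+\log(1/\tau))$. ∎

### C. Proof of Theorem 2(b)

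The first lemma says that a path from the middle of a tube to one of its ends is long.

**Lemma 1.** *Let $N$ be a norm with $N(e_m)=\max_iN(e_i)=1$ for some $m\ge3$. Every path in $Q_c$ from $\{x_2=c_2\}$ to $\{|x_2-c_2|=1\}$ has $N$-length at least $\frac56\,2^{m-3}$.*

*Proof.* Write the path as $c+u(t)$. By (5), $|u_1|\le\omega$ and

$$\big|u_i-4\min\{1,|u_{i-1}|\}+2\big|\le\omega\qquad(3\le i\le d). \tag{9}$$

Call $[s,t]$ a *sweep* of coordinate $i$ if $|u_i|\le1$ on $[s,t]$ and $\{u_i(s),u_i(t)\}=\{-1,1\}$. By (9), $u_{i-1}=0$ implies $u_i<-1$, and $|u_{i-1}|\ge1$ implies $u_i>1$. Hence coordinate 3 has a sweep, and for $i\ge4$ every sweep of coordinate $i-1$ contains two disjoint sweeps of coordinate $i$. So coordinate $m$ has $2^{m-3}$ disjoint sweeps.

Fix one of them and put $\Delta=u(t)-u(s)$, so that $|\Delta_m|=2$. We bound the other coordinates of $\Delta$.

For $i>m$, induction on $i$ in (9) gives $|u_i-2|\le\omega$ at both endpoints. Thus $|\Delta_i|\le2\omega$. Also $|\Delta_1|\le2\omega$.

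For $3\le i\le m$, we argue downward from $i=m$. If $|u_i|\le1$ on $[s,t]$, then (9) forces $0<|u_{i-1}|<1$ there. So $u_{i-1}$ has constant sign, and $4|\Delta_{i-1}|\le|\Delta_i|+2\omega$. Summing these inequalities gives
$$3\sum_{i=2}^{m-1}|\Delta_i|\le2+2\omega(m-2).$$

Altogether, $\sum_{i\ne m}|\Delta_i|\le\frac23+2\omega d=\frac76$. The triangle inequality now yields $N(\Delta)\ge2-\frac76=\frac56$. ∎

The second lemma says that a trajectory of small cost in a bounded set is short, whatever its speed.

**Lemma 2.** *Let $f$ be $L$-Lipschitz in a norm $N$. A trajectory of duration at most $T$ that stays in a set of $N$-diameter $D$ has $N$-length at most $3D(3LT+1)$.*

*Proof.* Split the duration into at most $3LT+1$ intervals $[s,t]$ with $L(t-s)\le1/3$. For $t'$ in such an interval, Grönwall's inequality gives
$$N\big(\dot z(t')-\dot z(s)\big)\le(e^{1/3}-1)\,N(\dot z(s))\le\tfrac12N(\dot z(s)).$$
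The length of this piece is thus at most $\frac32(t-s)N(\dot z(s))$. Its displacement is at least $\frac12(t-s)N(\dot z(s))$ and at most $D$. So each piece has length at most $3D$. ∎

Now consider a NODE that is $\tau$-persistent at radius $\rho$.

**Removing the input layer.** Pad the state with $d-d'$ constant coordinates, which does not change the cost. Let $2\kappa>0$ be the minimum of $h_y(z(T,p))$ over both labels and all $p\in P_y(\rho)$. By compactness, we can perturb $\phi$ to an invertible affine map while keeping

$$h_y(z(T,p))>\kappa,\qquad h_y(z(t,p))>-\kappa\quad\text{for }T\le t\le(1+\tau)T. \tag{10}$$

Pull back the field, the readout and the norm by $\phi$. We may then assume that $\phi$ is the identity and that $f$ is $L$-Lipschitz in some norm $N$.

Normalize $N$ so that $N(e_m)=\max_iN(e_i)=1$. The dataset is invariant under $J$, so after conjugating by $J$ if necessary, we have $m\ge(d+1)/2$. In particular, $m\ge3$. Finally, translate by $-v$ and retain only $\mathcal D^0$.

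**Crossings are slow.** Suppose that $p\in P_y(\rho)$ and $z(s,p)=p'\in P_{-y}(\rho)$, with $0\le s\le\tau T$. Time invariance gives $z(T+s,p)=z(T,p')$. By (10), the value of $h_y$ at this point is both greater than and less than $-\kappa$. Hence travel from a wall to a wall of the opposite label takes more than $\tau T$.

**Some input must leave through the end of a tube.** Since both labels occur, $w\ne0$. Choose $c_i=10\operatorname{sign}(b)\operatorname{sign}(w_i)$, with $\operatorname{sign}(0)=1$. Then $h$ has a constant nonzero sign on $Q_c$. Choose $y$ with $h_y<0$ on $Q_c$, and $j_0\in\{0,1\}$ with $(-1)^{j_0}=y$.

The point $p=\Psi^{-1}(c+(j_0\omega/k)e_1)$ lies on wall $j_0$ and in the interior of $Q_c$, and $p_2=c_2$. Since $p\in P_y(\rho)$, its state at time $T$ is outside $Q_c$. Let $t^*\le T$ be the first time at which its trajectory meets $\partial Q_c$. At that time, either $\nu=1$ or $|z_2-c_2|=1$.

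In the first case, the trajectory has visited the walls $j_0,j_0+1,\dots,k$ in order. This takes more than $(k-1)\tau T\ge T$, a contradiction. So the second case holds, and Lemma 1 applies.

The $N$-diameter of $Q_c$ is at most $6d$. Lemmas 1 and 2 give
$$\tfrac56\,2^{(d-5)/2}\le18d\,(3LT+1),$$
which implies (6). ∎

### D. Proof of Theorem 3

We use four classical facts.

- **(F1)** There is a finitely presented group $\Gamma$ for which no algorithm decides whether a word represents the identity (Novikov–Boone; see [19, Ch. 12]).
- **(F2)** The first-order theory of the ordered field of real numbers is decidable [20].
- **(F3)** Homotopic smooth embeddings of a circle in a manifold of dimension at least four are smoothly isotopic [21]. The isotopy is induced by a compactly supported smooth time-dependent vector field [22, Ch. 8].
- **(F4)** If every point within Euclidean distance $3\eta$ of a compact set has a unique nearest point in it, then the nearest-point map is Lipschitz on the Euclidean $2\eta$-neighborhood [23, Theorem 4.8].

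**Lemma 3.** *Let $d\ge4$. There are a nonempty finite union $A\subset\mathbb R^d$ of closed rational cubes, a rational $\delta>0$, and a computable assignment of a rational polygonal loop $\beta_u$ to each word $u$ in the generators of $\Gamma$, with the following properties. Let $U$ be the unbounded component of $\mathbb R^d\setminus A^{2\delta}$.*

*(i) The $\delta$-neighborhood of $\beta_u$ lies in $U$.*

*(ii) If $u=1$ in $\Gamma$, then $\beta_u$ is contractible in $U$.*

*(iii) If $u\ne1$ in $\Gamma$, then $\beta_u$ is not contractible in $\mathbb R^d\setminus A$.*

*Proof.* Take a finite connected simplicial 2-complex $X$ with fundamental group $\Gamma$. Map it to $\mathbb R^d$, affinely on simplices, so that any five vertices are affinely independent.

Two simplices with at most five vertices in total then meet only in their common face. Two vertex-disjoint triangles meet in at most one point, because their six vertices have at most one affine dependence up to scale. The image $Y$ is therefore $X$ with finitely many points identified. Its fundamental group is the free product of $\Gamma$ with a free group, so $\Gamma$ injects into it.

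The polyhedron $Y$ is a retract of a bounded connected open neighborhood $O$. Choose $o\in O\setminus Y$ and an arc in $O$ from $Y$ to $o$. Let $\iota$ be the inversion of $\mathbb R^d\cup\{\infty\}$ centered at $o$, and let $A_0$ be the image of the complement of $O$. Then $A_0$ is a compact subset of $\mathbb R^d$, and $\mathbb R^d\setminus A_0=\iota(O\setminus\{o\})$ retracts onto $\iota(Y)$.

Let $Y'$ be the image under $\iota$ of $Y$ together with the arc, with $o$ removed. This set is closed, connected, unbounded, and disjoint from $A_0$. We can therefore choose a finite union of rational cubes $A\supset A_0$ and a rational $\delta>0$ such that $A^{4\delta}\cap Y'=\emptyset$. The $2\delta$-neighborhood of $Y'$ then lies in $U$.

Represent the generators of $\Gamma$ by based loops in $\iota(Y)$. Approximate these loops within $\delta$ by rational polygons with a common base point, and let $\beta_u$ be the concatenation spelled by $u$. This gives (i).

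By straight-line homotopy in $U$, the loop $\beta_u$ is homotopic to the loop in $\iota(Y)$ that represents $u$. This gives (ii), and the retraction gives (iii). The set $A$, the number $\delta$ and the generator polygons are fixed finite data, so $u\mapsto\beta_u$ is computable. ∎

**The datasets.** Given $u$, search for a trigonometric polynomial $\beta:\mathbb R/\mathbb Z\to\mathbb R^d$ with rational coefficients and a rational $\eta\in(0,\delta/8)$ such that:

- $\beta$ is a smooth embedding;
- every point within Euclidean distance $3\eta$ of its image has a unique nearest point on it;
- its uniform distance from $\beta_u$ is less than $\delta/2$.

Such a pair exists, because embeddings of the circle are $C^1$-open and dense for $d\ge3$, and smooth embeddings have tubular neighborhoods. The first two conditions are decidable by (F2). The third, being a strict inequality, can be confirmed by a finite computation whenever it holds. A dovetailed search therefore terminates.

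The loop $\beta$ inherits (ii) and (iii), and its Euclidean $3\eta$-neighborhood lies in $U$. We also write $\beta$ for its image, and $E$ for its closed Euclidean $\eta$-neighborhood.

Choose an integer $S\ge(M+2)d/\eta$. The dataset $\mathcal D_u$ consists of the integer points within distance 1 of $SA^\delta$, labeled $+1$, and those within distance 1 of $S\beta$, labeled $-1$. It is computable by (F2), and

$$A^\delta\subset S^{-1}P_1(1)\subset S^{-1}P_1(M+1)\subset A^{2\delta},$$
$$\beta\subset S^{-1}P_{-1}(1)\subset S^{-1}P_{-1}(M+1)\subset E. \tag{11}$$

Rescaling space does not change the cost of a NODE, so we describe flows in the coordinates $x/S$.

**If $u=1$, then $\mathcal D_u$ is of Type I.** Choose $a$ with $A^{2\delta}\subset\{z_1<a\}$. The loop $\beta$ is contractible in the connected open set $U$, so it is homotopic in $U$ to a small circle in $\{z_1>a\}$. By (F3), a flow supported in $U$ carries $\beta$ into $\{z_1>a\}$. It also carries some neighborhood of $\beta$ there.

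Let $\pi$ be the nearest-point map to $\beta$. Take the field $\pi(z)-z$ on $E$, and cut it off within Euclidean distance $2\eta$ of $\beta$. This field is Lipschitz by (F4), and it moves $x\in E$ along $\pi(x)+e^{-t}(x-\pi(x))$. In finite time, it therefore brings $E$ into any given neighborhood of $\beta$.

Run this contraction first, and then the flow from (F3). Together they fix $A^{2\delta}$ and carry $E$ into $\{z_1>a\}$. By (11), we obtain a plain NODE with a time-dependent field that is robust at radius $M+1$. Theorem 1 gives a plain ReLU NODE certified at radius $M$.

**If $u\ne1$, then $\mathcal D_u$ is of Type II.** Suppose that a NODE is robust at radius 1. As in Appendix C, we may assume that its input layer is invertible. Then $\Phi(x)=z(T,x)$ is a homeomorphism of $\mathbb R^d$. The homotopy

$$H(s,t)=\Phi^{-1}\big((1-t)\,\Phi(\beta(s))+t\,\Phi(\beta(0))\big) \tag{12}$$

contracts $\beta$ inside $\{h\circ\Phi<0\}$, because half-spaces are convex. By (11), this set is disjoint from $A^\delta$. Lemma 3(iii) then gives $u=1$.

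The type of $\mathcal D_u$ thus determines whether $u=1$, and (a) follows from (F1).

**Proof of (b).** Suppose that (b) fails for a computable $F$. Given $u$, compute $B=\max\{0,F(\mathcal D_u)\}$ and an integer $m\ge8e^{2B}\operatorname{Lip}(\beta)/\delta$. Use (F2) to decide whether there are points $p_{ij}\in\mathbb R^d$, for $i\in\mathbb Z/m\mathbb Z$ and $0\le j\le m$, such that:

- $p_{i0}=\beta(i/m)$ and $p_{im}=\beta(0)$;
- $\operatorname{dist}(p_{ij},A)\ge\delta$;
- the four points of each grid cell are pairwise within $\delta/4$.

The points $\beta(i/m)$ have algebraic coordinates, so (F2) applies.

If $u=1$, then by assumption some plain NODE of cost at most $B$ is robust at radius 1. Both $\Phi$ and $\Phi^{-1}$ are then $e^B$-Lipschitz, so the homotopy (12) is $2e^{2B}\operatorname{Lip}(\beta)$-Lipschitz. The points $p_{ij}=H(i/m,j/m)$ satisfy all three conditions.

Conversely, suppose that such points exist. Linear interpolation on the triangulated grid contracts the polygon through the points $\beta(i/m)$, without meeting $A$. Each arc of $\beta$ between consecutive vertices stays within $\delta/8$ of its initial vertex, so $\beta$ is homotopic to this polygon in $\mathbb R^d\setminus A$. By Lemma 3(iii), $u=1$.

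The test therefore decides the word problem of $\Gamma$, contradicting (F1). ∎
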